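# Near-Optimal Per-Key Quantile Estimation without a Sampler: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In per-key quantile estimation, a stream carries N key-value pairs, and ranks must be approximated separately for each key that occurs at least θN times. Guo, Wang, Fan, Yang, and Wang showed that a mergeable comparison-based sketch of $O\left(\frac{1}{\theta\varepsilon}\log^2\log\frac{1}{\delta}\right)$ items answers any fixed rank query to within ε times the key's frequency, with probability at least 1 − δ. Like the KLL sketch on which it is built, their construction has three parts, each with its own argument: a reservoir sampler, levels of geometrically growing capacity, and top levels of equal capacity.

In this paper, we give a simpler proof of this result. Allowing capacities to fall below one removes the sampler and leaves a single rule for both insertion and merging. A single inequality about one compaction then replaces the three arguments. The sketch never holds more than $\frac{10}{\theta\varepsilon}\left(\log_2\ln\frac{3}{\delta}+5\right)^2$ items between operations, and it needs neither the stream length nor an order on keys. As in the original, the input, the merges, and the query are fixed independently of the random choices.

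CCS Concepts: • **Theory of computation → Sketching and sampling**; *Streaming models.*

Additional Key Words and Phrases: Quantiles, Mergeable summaries, KLL sketch, Potential functions

## 1 Introduction

The rank of a value v in a data set is the number of values that do not exceed v. A quantile sketch reads the data once, keeps a few weighted items, and approximates ranks from them. In **per-key quantile estimation**, each value comes with a key, and ranks are taken among the values of one key. Accuracy is required for the keys that make up at least a θ fraction of the stream.

For a single key, the standard solution is the **KLL sketch** [2]. It stores items in levels and *compacts* a full level by sorting it and promoting every other item. Guo *et al.* [1] extended it to many keys by grouping a level by key before sorting. Their main result (Theorem 6 and Section 4.4 of [1]) is that the resulting sketch, **KLL-Polymer**, is mergeable and uses $O\left(\frac{1}{\theta\varepsilon}\log^2\log\frac{1}{\delta}\right)$ space.

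Both papers reach their mergeable bounds in three parts:

- ① The lowest levels are replaced by a reservoir sampler, so that the space does not grow with N. The sampler needs its own merge procedure, which needs its own error analysis [2, Section 3].
- ② In the middle levels, the compactions are counted and Hoeffding's inequality is applied.
- ③ The top levels receive a separate worst-case bound.

In this paper, we prove the result of [1] without this division, using two ideas. First, *a capacity may be smaller than one*. Compacting a lone item either deletes it or doubles its weight, so the low levels perform the sampling themselves and stay empty. Second, *each item carries a small reserve* in the analysis. A compaction releases enough reserve to pay for the error that it risks, at whatever level it occurs. We therefore never estimate how often a level is compacted, and merging needs no argument of its own. The only probabilistic tools are conditional expectation, Markov's inequality, and a union bound over three events.

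Section 2 defines the problem and reviews earlier work. Section 3 contains the sketch and the whole proof of the main result, Theorem 3. Section 4 applies the same argument to the original KLL-Polymer on a stream of known length and compares the proofs. Section 5 concludes.

## 2 Problem Definition and Related Work

### 2.1 Problem Definition

**Definition 1.** *A **data stream** S is a sequence of N items, each a key-value pair. The **frequency** $f_k$ is the number of items with key k, and k is a **heavy hitter** if $f_k\ge\theta N$. We write $\mathrm{rank}(k,v)$ for the number of items with key k and value at most v.*

**Definition 2.** *Let $\theta,\varepsilon,\delta\in(0,1)$. A sketch solves **per-key quantile estimation** if, for every stream, heavy hitter k, and value v, its estimate satisfies*

$$\mathbb{P}\left(\left|\widehat{\mathrm{rank}}(k,v)-\mathrm{rank}(k,v)\right|\le\varepsilon f_k\right)\ge 1-\delta .$$

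**Definition 3.** *A sketch is **mergeable** if its space and error guarantees also hold when the summary of S is assembled by an arbitrary sequence of insertions and pairwise merges.*

The model is that of [1]. Keys can only be tested for equality, and two values can be compared only if they have the same key. The stream, the sequence of operations, and the query do not depend on the coins. Sketches that are merged use the same parameters and independent coins. Space is counted in stored items, each with O(log N) bits of bookkeeping. Inside O(·), we read $\log\log\frac1\delta$ as at least 1.

### 2.2 Single-Key Quantile Sketches

Repeated halving of sorted buffers goes back to Munro and Paterson [3] and to Manku, Rajagopalan, and Lindsay [4]. Agarwal *et al.* [5] chose the surviving half at random and proved mergeability. Karnin, Lang, and Liberty [2] introduced capacities that are constant near the top and decay geometrically below, and our capacities have this shape. Later accounts retain the sampler [6] or the separate treatment of the top levels [7].

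Karnin and Liberty [8] extended the $\log^2\log$ bound to any query family of low discrepancy, using compactions that halve a buffer only in expectation. Lemma 1 below is a discrepancy bound in their sense. For the different problem of relative error, Domes and Veselý [9] recently simplified the proof of mergeability. Their potential function controls space, and their bound grows with N.

### 2.3 Per-Key Quantile Sketches

SQUAD [10] combines sampling with sketches for individual heavy hitters and uses $O\left(\frac{1}{\theta\varepsilon^{1.5}}\log\frac1\delta\right)$ space. KLL-Polymer [1] improved this to the bound that we prove again here, and we use its group-by compaction unchanged. See [1] for methods that rely on assumptions about the value distribution.

### 2.4 Origins of the Technique

Exponential supermartingales are a classical route to tail bounds [11, 12]. Keeping an item with probability ½ while doubling its weight is also a familiar device, for example in the distinct-elements algorithm of [13]. Karayel *et al.* [14] analyse that algorithm through an invariant on the expectation of a product over items, which is close in spirit to our argument. Our contribution is the reserve in Equation 4, together with the observation that it lets ordinary compactions take the place of the sampler.

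## 3 The Sampler-Free Algorithm

Table 1 lists the symbols of this section. Unlike [1], we number levels from 0 and index capacities by depth below the top.

| Notation | Meaning |
|---|---|
| $h$ | A level, whose items have weight $2^h$ |
| $H$ | Current highest non-empty level of a sketch |
| $c_j$ | Capacity of level $H-j$ |
| $t$ | Confidence parameter, finally set to $\ln\frac3\delta$ |
| $a_j$ | $\min\{1,\,t2^{-j}\}$ |
| $\rho$ | $\sum_{j\ge0}a_j/c_j$ |
| $r_h$ | Reserve of an item at level $h$ (analysis only) |

Table 1. Symbols of the sketch and its analysis.

### 3.1 Data Structure and Operation

**Data Structure:** Fix real numbers $c_0\ge c_1\ge\cdots>0$ with $c_0>1$. A sketch is a list of items, each labelled with a level $h\ge0$. Level $h\le H$ is **full** if it holds at least $c_{H-h}$ items. Empty levels take no space.

**Key Operation: Compaction.** List the items of level h as $e_1,\dots,e_m$, so that the items of each key are consecutive and sorted by value. Draw a uniform sign $\sigma\in\{-1,1\}$. Move $e_i$ to level h + 1 if $(-1)^i=\sigma$, and delete it otherwise. Odd m is allowed, including m = 1.

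**Insertion and Merging:** To insert an item, add it at level 0. To merge two sketches, concatenate their lists. In both cases, finish with the same rule: *while some level is full, compact the lowest such level.*

This loop terminates. Since $c_0>1$, opening a new top level deletes at least one item. Hence all levels stay below N, and an item takes part in at most N compactions. In particular, a label fits in O(log N) bits.

**Query:** For a key k and an interval I of values, let $R(k,I)$ be the number of stream items with key k and value in I. The estimate $\hat R(k,I)$ is the total weight of the stored items of this kind. Taking $I=(-\infty,v]$ gives $\widehat{\mathrm{rank}}(k,v)$, and taking all values gives $\hat f_k$.

### 3.2 A Running Example

Let $c_j=4\cdot2^{-j/2}$ and H = 5. Levels 0, 1, 2, 3 then have capacities $1/\sqrt2,\ 1,\ \sqrt2,\ 2$. Suppose that their only item is $(k_2,3)$, at level 2, and insert $(k_1,17)$.

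The new item fills level 0 by itself. If it survives that compaction, it also fills level 1. It therefore reaches level 2, with weight 4, with probability ¼. In that case level 2 is full, one of its two items moves to level 3, and the insertion ends.

### 3.3 Error and Space Complexity

Fix k and I, and let χ(e) be 1 if item e has key k and value in I, and 0 otherwise. Keys and values enter the proof only through the following fact.

**Lemma 1.** *Let g be χ, −χ, or the constant function 1. In every compaction, $\left|\sum_{i=1}^m(-1)^ig(e_i)\right|\le1$.*

*Proof.* The non-zero terms are consecutive, have absolute value 1, and alternate in sign. □

We next bound the error for arbitrary capacities.

**Theorem 2.** *Let $t\ge1$ and $a_j=\min\{1,t2^{-j}\}$, and suppose that*

$$\rho=\sum_{j\ge0}\frac{a_j}{c_j}\le\frac1{10}. \tag{1}$$

*After any fixed sequence of insertions and merges on N items, $|\hat R(k,I)-R(k,I)|\le10\rho N$ with probability at least $1-3e^{-t}$.*

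*Proof.* If $N<c_0$, nothing is compacted and the estimate is exact. Otherwise, let $T\ge1$ be the integer with

$$2N\le c_02^T<4N. \tag{2}$$

For the analysis, halt the whole run if some sketch is about to compact level T. Up to that point every sketch has $H\le T$, so a compaction at level h involves at least $c_{H-h}\ge c_{T-h}$ items.

Call an item *live* if it has not been deleted, and let h(e) be its level in whichever sketch holds it. Items that have not yet arrived are live at level 0. For g as in Lemma 1, put $G=\sum_{e\text{ live}}2^{h(e)}g(e)$. We claim that, at the end of the possibly halted run,

$$\mathbb{P}\left(G_{\mathrm{end}}-G_{\mathrm{start}}\ge10\rho N\right)\le e^{-t}. \tag{3}$$

This suffices. With probability at least $1-3e^{-t}$, the event in Equation 3 occurs for none of the three choices of g. The choice g = 1 then shows that the final live weight is below 2N. So the run was not halted, because a full level T weighs at least $c_02^T\ge2N$. The choices g = ±χ now give the error bound.

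To prove Equation 3, give each live item at level $h\le T$ the *reserve* $r_h$, and define the potential Φ by

$$r_h=2^{h+1}\sum_{j=1}^{T-h}\frac{a_j}{c_j}\in\left[0,\,2^{h+1}\rho\right],\qquad \Phi=G+\sum_{e\text{ live}}r_{h(e)}. \tag{4}$$

Only compactions change Φ. Condition on the history before a compaction of $e_1,\dots,e_m$ at level $h=T-j$, where $j\ge1$. The indicator that $e_i$ survives is $\frac12\left(1+\sigma(-1)^i\right)$. Hence Φ changes by $\sigma b-d$, where

$$b=\sum_{i=1}^m(-1)^i\left(2^hg(e_i)+\frac{r_{h+1}}2\right),\qquad d=m\left(r_h-\frac{r_{h+1}}2\right)=2^{h+1}a_j\,\frac{m}{c_j}.$$

Lemma 1 gives $|b|\le2^h+r_{h+1}/2\le2^{h+1}$, and $m\ge c_j$ gives $d\ge2^{h+1}a_j$. Set $\lambda=t/2^{T+1}$ and $x=\lambda2^{h+1}=t2^{-j}$, so that $a_j=\min\{1,x\}$. Then

$$\mathbb{E}_\sigma\, e^{\lambda(\sigma b-d)}=e^{-\lambda d}\cosh(\lambda b)\le e^{-\min\{x,\,x^2\}}\cosh x\le1, \tag{5}$$

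because $\cosh x\le e^x$ and $\cosh x\le e^{x^2/2}$.

The run has bounded length, so applying Equation 5 step by step gives $\mathbb{E}\,e^{\lambda(\Phi_{\mathrm{end}}-\Phi_{\mathrm{start}})}\le1$. The total reserve starts at $Nr_0\le2\rho N$ and is never negative. The event in Equation 3 therefore implies $\Phi_{\mathrm{end}}-\Phi_{\mathrm{start}}\ge8\rho N$, which has probability at most $e^{-8\lambda\rho N}$ by Markov's inequality. Finally, Equation 2 and $\rho\ge a_0/c_0=1/c_0$ give

$$8\lambda\rho N=t\rho\cdot\frac{4N}{2^T}\ge t\rho c_0\ge t. \qquad\square$$

It remains to make both $\sum_j c_j$ and $\sum_j a_j/c_j$ small. Taking $c_j$ proportional to $\sqrt{a_j}$ turns them into multiples of the same sum.

**Theorem 3 (Main Theorem).** *For all $\theta,\varepsilon,\delta\in(0,1)$, there are capacities, independent of N, for which the sketch is mergeable and solves per-key quantile estimation. Whatever the coins, it holds at most*

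$$\frac{10}{\theta\varepsilon}\left(\log_2\ln\frac3\delta+5\right)^2=O\left(\frac1{\theta\varepsilon}\log^2\log\frac1\delta\right)$$

*items between operations, and at most twice as many during an operation. Moreover, for every fixed key k, heavy or not, and every fixed interval I, we have $|\hat R(k,I)-R(k,I)|\le\theta\varepsilon N$ with probability at least 1 − δ.*

*Proof.* Let $t=\ln\frac3\delta>1$, and set

$$A=\sum_{j\ge0}\sqrt{a_j},\qquad c_j=\frac{10A}{\theta\varepsilon}\sqrt{a_j}.$$

At most $\log_2t+1$ terms of A equal 1. The others form a geometric series with ratio $1/\sqrt2$ and sum below 4. Thus $A\le\log_2t+5$.

Between operations no level is full, so the sketch holds at most $\sum_jc_j=10A^2/(\theta\varepsilon)$ items. An operation starts with at most twice this number, and compactions create no items.

Since $\rho=\theta\varepsilon/10$, Theorem 2 bounds the error by θεN with probability at least $1-3e^{-t}=1-\delta$, under any fixed sequence of insertions and merges. For a heavy hitter, $\theta\varepsilon N\le\varepsilon f_k$. □

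Frequency and quantile estimates follow by the same algebra as in [1].

**Corollary 4.** *Fix a heavy hitter k and a value v. The sketch of Theorem 3 satisfies $|\hat f_k-f_k|\le\varepsilon f_k$ with probability at least 1 − δ. If ε < ½, then with probability at least 1 − 2δ, the ratio $\widehat{\mathrm{rank}}(k,v)/\hat f_k$ is defined and lies within ε of $\mathrm{rank}(k,v)/f_k$.*

*Proof.* For the first claim, let I contain all values. For the second, let R and R′ be the counts for $(-\infty,v]$ and $(v,\infty)$. With probability at least 1 − 2δ, both are estimated to within $\varepsilon f_k$. Then $\hat f_k=\hat R+\hat R'\ge(1-2\varepsilon)f_k>0$, and

$$\left|\frac{\hat R}{\hat f_k}-\frac R{f_k}\right|=\frac{\left|\hat R\,(R'-\hat R')+\hat R'(\hat R-R)\right|}{f_k\hat f_k}\le\varepsilon. \qquad\square$$

## 4 Relation to KLL-Polymer

Nothing in this section is needed for Theorem 3.

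### 4.1 Keeping the Original Capacities and Sampler

The argument also applies to the streaming algorithm of [1] itself. In our notation, that algorithm takes a constant $c\in(\frac12,1)$ and integers s and l. It uses $c_j=l$ for $j<s$ and $c_j=\max\{\lceil lc^j\rceil,2\}$ for $j\ge s$. For a stream of known length N > l, its top level is fixed at $H=\lceil\log_2(N/l)\rceil$. We leave this level uncompacted, as the analysis in [1] does. The L levels of capacity 2 are replaced by a sampler, which forwards one uniform item from each block of $2^L$ arrivals.

**Theorem 5.** *Fix $c\in(\frac12,1)$. For suitable s and l, the following holds on every single stream of known length N > l. With probability at least 1 − δ, KLL-Polymer answers a fixed rank query to within θεN and uses $O\left(\frac1{\theta\varepsilon}\log^2\log\frac1\delta\right)$ space.*

*Proof.* Let $t=\ln\frac3\delta$ and $s=\lceil\log_{2c}t\rceil$. Then

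$$\rho\le\frac sl+\frac tl\sum_{j\ge s}(2c)^{-j}\le\frac1l\left(s+\frac{2c}{2c-1}\right),$$

which is at most θε/12 for some $l=O(s/(\theta\varepsilon))$.

First keep the L levels in place of the sampler. Here H = T − 1, so the proof of Theorem 2 applies and the run never halts. With probability at least 1 − δ, the error is at most 10ρN and the final weight is below 2N. On this event the top level, which never loses an item, holds at most $2N/2^H\le2l$ items throughout.

The L levels also forward one uniform item from each block of $2^L$ arrivals, independently across blocks. We may therefore couple the two versions to agree on all higher levels. Their estimates differ only on the last incomplete block, by at most $2^L\le2^H<2N/l\le2\rho N$. The total error is thus at most $12\rho N\le\theta\varepsilon N$. The sampler holds one item, and the capacities greater than 2 sum to O(sl). □

### 4.2 Analysis and Discussion

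Table 2 shows what happens to each part of the earlier proofs.

| Task | KLL [2] and KLL-Polymer [1] | Section 3 |
|---|---|---|
| Make space independent of N | Reservoir sampler | Summable capacities |
| Merge | Case rule for weighted samples, with its own tail bound in [2] | Concatenation, no extra analysis |
| Middle levels | Count compactions, sum squared weights, apply Hoeffding | Equation 5 |
| Top levels | Separate worst-case bound | Equation 5 |
| Choose parameters | Coupled constraints on s and l | $c_j\propto\sqrt{a_j}$ |

Table 2. Comparison of the proofs.

The distinction between middle and top levels survives only as the minimum in Equation 5. The ingredients we add are the reserve and the halting rule.

Two delicate points also disappear. First, whether a compaction affects a query depends on earlier coins, so the errors are not independent, although the form of Hoeffding's inequality quoted in [1, 2] assumes that they are. Second, the usual count of compactions assumes that total weight is conserved, which fails when an odd number of items is compacted. Equation 5 uses neither assumption.

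The proof also explains the square in the space bound. By the Cauchy–Schwarz inequality, every choice of capacities has $\rho\sum_jc_j\ge A^2$, and $A\ge\log_2t$. The choice in Theorem 3 is therefore the best that Theorem 2 allows, and the gap to the lower bound stated in [1] remains. We have not analysed the deterministic-compaction variant of [1] or its rule for merging samplers, since Theorem 3 uses neither.

## 5 Conclusion

In this paper, we proved that mergeable per-key quantile estimation in $O\left(\frac1{\theta\varepsilon}\log^2\log\frac1\delta\right)$ space needs only the compaction rule. Capacities below one do the work of the sampler, and one potential function bounds the error at every level, for streams and merges alike.
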